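\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}

\begin{document}

\title{Deterministic Strategyproof Mechanisms for Building\\ Multiple Pathways in General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strategyproof (SP) mechanisms for adding $m$ zero-cost pathways to a road network with a finite set $F$ of prelocated facilities. Each of $n$ agents has a private location and takes a shortest route to a facility. Agents and pathway endpoints may lie anywhere on the edges. We prove that every network with finitely many edges admits, for all $m$ and $n$, a deterministic SP mechanism with a finite approximation ratio. For maximum cost the ratio is at most $100^{2n+\sigma^2}$, where $\sigma$ counts the vertices and edges. It does not depend on $m$ or on the edge lengths. This mechanism is not anonymous. For trees, we give an anonymous deterministic SP mechanism with ratio at most $2^{m+|F|+1}-2$, independent of $n$ and of the tree. The social-cost guarantees are $n$ times these bounds. Both mechanisms let some pathways end short of a facility. Such waste is necessary: on a star, no Pareto-efficient deterministic SP mechanism has a finite ratio for two pathways and three agents. Our mechanisms also give finite ratios for locating $m$ new facilities, provided that each may carry a toll that all its users pay and that counts toward the objective. Without tolls, Fotakis and Tzamos showed this to be impossible for two facilities on a star.
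\end{abstract}

\section{Introduction}

Hospitals, schools, and other public facilities are expensive to move. A planner who wants to make them easier to reach can instead add bridges, tunnels, or shuttle links to the road network. The best places for these pathways depend on where people begin their trips. This information is often private, and individuals may misreport it to attract a pathway. Road networks have junctions and cycles, and a planner usually builds several links. The planner therefore needs a truthful rule for several pathways in a general network.

\paragraph*{Existing Efforts to Build Pathways}
Chan and Wang~\cite{CW} introduced the problem of adding one zero-cost pathway to a real line with one facility. For maximum cost, the best deterministic ratio in their model is $2$. The upper bound follows from Qin, Fang, and Liu~\cite{QFL}, and the lower bound is due to Chan, Lin, and Wang~\cite{CLW}.

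Extending these results meets a known barrier. A zero-cost pathway that ends at a facility acts as a new facility, so the problem resembles $m$-facility location. There, Fotakis and Tzamos~\cite{FT} proved that no deterministic SP mechanism has a finite ratio even for two facilities and three agents on a star.

Chan, Lin, and Wang~\cite[Section 6]{CLW} point out that lower bounds for facility location need not transfer to pathways. A pathway may end short of the facility, which adds a common fee to the costs of its users, and removing the fee may destroy strategyproofness. For them, this fee is an obstacle to proving a lower bound. We show that it removes the barrier above on every network.

\subsection{Our Contributions}

We consider $m$ pathways with zero traversal cost. If traversal instead costs a fraction $k>0$ of the distance between the endpoints, as in the obstacle model of~\cite{CLW}, then building nothing is a $\frac1k$-approximation. The existence of a finite ratio is thus in question only at $k=0$. Our contributions are as follows.

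\begin{itemize}
\item For every network with $\sigma$ vertices and edges in total, \textsc{PriorityRamp} is deterministic and SP, with maximum-cost ratio at most $100^{2n+\sigma^2}$ (Theorem~\ref{thm:general}). It uses a fixed order of the agents. The ratio is very large, and the result should be read as an existence theorem.

\item For trees with facility set $F$, \textsc{CappedSignal} is deterministic, anonymous, and SP, with maximum-cost ratio at most $2^{m+|F|+1}-2$ (Theorem~\ref{thm:tree}). This bound depends neither on $n$ nor on the size of the tree.

\item Both mechanisms give finite ratios for $m$-facility location with tolls chosen by the mechanism and no prelocated facility (Corollary~\ref{cor:toll} and Theorem~\ref{thm:tree}). Tolls count as costs, and the benchmark is the toll-free optimum.

\item Waste cannot be avoided. Using the theorem of Fotakis and Tzamos, we show that on a star, no Pareto-efficient deterministic SP mechanism for two pathways and three agents has a finite ratio (Theorem~\ref{thm:lower}).
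\end{itemize}

\subsection{Related Work}

\paragraph*{Mechanism Design for Pathways.}
Besides the works above, single pathways have been studied across a disruption~\cite{CLQW} and between two lines with prelocated facilities~\cite{QWLFL}.

\paragraph*{Mechanism Design for Multiple Facilities.}
Procaccia and Tennenholtz~\cite{PT} initiated approximate mechanism design without money. Deterministic finite ratios are known for two facilities on the line~\cite{PT} and on the circle~\cite{LSWZ}. They are impossible for two facilities on a star and, for anonymous mechanisms, for three or more facilities on the line~\cite{FT}. These impossibilities hold even if the ratio may depend on $n$. Randomization handles two facilities in any metric~\cite{LSWZ} and any number on the line~\cite{FTconcave}, with a constant social-cost ratio for three on the line~\cite{AMS}. Winner-imposing mechanisms~\cite{FTwinner} restrict which facility an agent may use. Our mechanisms are deterministic and leave that choice to the agents.

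\paragraph*{Fees and Deliberate Waste.}
Money burning~\cite{HR} uses individual payments, whereas our fees are common to all users of a pathway. In the entrance-fee model~\cite{MXBK}, fees are part of the input. The closest precedent for our construction is \textsc{CriticalExtreme}~\cite{CLW}, which degrades one pathway according to the demand of the other region. The overshooting facility of~\cite{LSWZ} plays a similar role. Gomes et al.~\cite{GKSS} lift a single facility above the midpoint of an interval by half its length, and we use an additive version of this device. We also use threshold pricing~\cite{Myerson} and the greedy algorithm for independent sets in chordal graphs~\cite{Gavril}.

\section{Preliminaries}

\paragraph{Models.}
A \emph{network} $G$ is a connected graph with finitely many vertices and edges. Each edge is a segment of positive length or an unbounded ray. We regard $G$ as the set of all points on its edges, with shortest-path distance $d$. Let $F\subset G$ be a finite set of facilities, nonempty unless stated otherwise, and put $\delta(y)=d(y,F)$. Agent $i\in\{1,\ldots,n\}$ has a private location $x_i\in G$.

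An outcome $P$ consists of at most $m$ pathways, where $m\ge1$. Each pathway joins two points of $G$ and can be traversed at zero cost. We write $cost(P,y)$ for the length of a shortest route from $y$ to $F$, which may use several pathways. The maximum cost is $\max_i cost(P,x_i)$, and the social cost is $\sum_i cost(P,x_i)$.

\paragraph{Strategyproof Mechanisms.}
A deterministic mechanism $f$ maps each profile $\mathbf x\in G^n$ to an outcome. It is \emph{strategyproof} if
\[
cost(f(\mathbf x),x_i)\le cost(f(x_i',\mathbf x_{-i}),x_i)
\qquad\text{for all }i,\ \mathbf x,\ x_i'.
\]
It is \emph{anonymous} if permuting the reports does not change its outcome. It has ratio at most $\alpha$ for an objective if its value is always at most $\alpha$ times the optimum. We write $OPT$ for the optimal maximum cost. A maximum-cost ratio of $\alpha$ gives a social-cost ratio of at most $n\alpha$, and vice versa. We therefore analyze only maximum cost.

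\paragraph{A Basic Lemma.}
A \emph{station} is a pair $(b,h)$ consisting of a location $b\in G$ and a \emph{toll} $h\ge0$. Stations $(b_j,h_j)$ define the cost function
\begin{equation}\label{eq:station}
y\longmapsto\min\Bigl\{\delta(y),\ \min_j\bigl(d(y,b_j)+h_j\bigr)\Bigr\}.
\end{equation}
A toll will be implemented as remaining travel distance, so no money is involved.

\begin{lemma}\label{lem:basic}
The cost functions of outcomes with at most $m$ pathways are exactly the functions \eqref{eq:station} with at most $m$ stations.
\end{lemma}

\begin{proof}
Given $P$, take a shortest-path forest rooted at $F$ on the facilities and pathway endpoints. It uses each pathway in at most one direction. For each used pathway, put a station at its entrance $b$, with toll $cost(P,b)$. Every point has a shortest route that uses no pathway or first walks to one of these entrances. Hence \eqref{eq:station} equals $cost(P,\cdot)$.

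Conversely, order the stations so that $h_1\le h_2\le\cdots$, and let $D_j$ be the cost function of the first $j$. Suppose $D_{j-1}$ is realized by pathways whose endpoints all have cost at most $h_j$. If $D_{j-1}(b_j)\le h_j$, then $D_j=D_{j-1}$. Otherwise, by continuity, some point $a$ has $D_{j-1}(a)=h_j$, and we add the pathway $(a,b_j)$. The new cost function is at most $D_j$. It is also at least $D_j$, because $D_j$ is $1$-Lipschitz, vanishes on $F$, and has equal values at the two ends of every pathway. All endpoints still have cost at most $h_j$.
\end{proof}

From now on, mechanisms output stations. Formula \eqref{eq:station} also makes sense for $F=\emptyset$, with $\delta\equiv\infty$. We call this case \emph{$m$-facility location with tolls}.

\section{Strategyproof Mechanisms for General Networks}

The intuition is as follows. We run an auction for the $m$ stations, in which an agent's score measures its distance from the facilities and from earlier agents. A winner near its winning threshold must have almost the cost it would have as a loser. Charging a toll at its location would also hurt the losing agent who sets that threshold, and this agent would then hide. We therefore move the station toward such agents by exactly the amount of the toll. The winner's cost rises while theirs stays unchanged. To make this possible, we keep all thresholds away from junctions.

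\subsection{Selecting the Winners}

Subdivide every bounded edge at its midpoint. The distance between two points of an edge is now their distance along that edge. The resulting vertex set $V$ has at most $\sigma$ elements.

Call a number $\lambda$ \emph{clean} if no two vertices have distance in $(\lambda,31\lambda]$. List the clean integer powers of $100$ in increasing order as $(\lambda_q)_{q\in\mathbb Z}$. For agent $i$ and \emph{level} $t\in\mathbb Z$, put $\rho_i^t=\lambda_{2i+t}$. Each pair of vertices excludes at most one power, so
\begin{equation}\label{eq:scales}
\rho_i^{t+1}\ge100\rho_i^t,\qquad
\rho_{i+1}^t=\rho_i^{t+2},\qquad
\rho_n^{t+1}\le100^{\,2n-1+\sigma^2}\rho_1^t.
\end{equation}

The following definitions apply to any set $S$ of agents, who keep their indices and reports. We write $S+i$ and $S-i$ for adding and removing an agent. The \emph{predecessors} of $i$ are the facilities and the agents $j<i$ in $S$. A predecessor $a$, located at $x_a$, has margin $\xi_a^t=26\rho_a^t$ if it is an agent and $\xi_a^t=0$ if it is a facility. Define
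\[
r_{a,i}^t=
\begin{cases}
\xi_a^t+\rho_i^t,& d(x_a,V)>\xi_a^t+4\rho_i^t,\\
\xi_a^t+12\rho_i^t,&\text{otherwise}.
\end{cases}
\]
We say that $a$ \emph{covers} $i$ at level $t$ if $d(x_a,x_i)\le r_{a,i}^t$. Facilities are always \emph{active}. An agent is \emph{active} at level $t$ if no predecessor active at that level covers it. Let $N_t(S)$ be the number of agents active at level $t$.

\begin{lemma}\label{lem:active}
For every level $t$, the following hold.
\begin{enumerate}
\item[(a)] The radius $r=r_{a,i}^t$ lies in $[\rho_i^t,13\rho_i^t]$, and no vertex $v$ satisfies $\frac r2<d(x_a,v)\le2r$.
\item[(b)] An active agent $i$ is farther than $0.99\rho_i^t$ from all its predecessors. An agent $i$ farther than $13\rho_i^t$ from all its predecessors is active.
\item[(c)] $N_t(S)\le N_t(S+i)\le N_t(S)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the superscript $t$.

(a) The bounds on $r$ follow from $\xi_a\le\rho_i$. In the first case of the definition, $2r<d(x_a,V)$. In the second, some vertex $v_0$ is within $5\rho_i$ of $x_a$. A vertex within $2r\le26\rho_i$ of $x_a$ is within $31\rho_i$ of $v_0$, and hence within $\rho_i$ of $v_0$. Its distance from $x_a$ is then at most $6\rho_i\le r/2$.

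(b) An inactive predecessor $j$ is within $13\rho_j\le0.01\rho_i$ of an active one. Both claims now follow from (a).

(c) Suppose $j<i<\ell$ are agents and $j$ covers both $i$ and $\ell$. Then $\xi_i\ge\xi_j+d(x_i,x_j)$. Thus, if the second case defines $r_{j,\ell}$, it also defines $r_{i,\ell}$. Consequently $r_{i,\ell}\ge r_{j,\ell}+d(x_i,x_j)$, and $i$ covers $\ell$.

Call a set of agents \emph{independent} if none is covered by a facility or by another member. The active agents are independent. Given any independent set, map each active member to itself and each inactive member to an active agent covering it. The preceding paragraph shows that this map is injective. Hence $N_t(S)$ is the largest size of an independent subset of $S$, which proves (c).
\end{proof}

By (b) and \eqref{eq:scales}, an agent active at level $t+1$ is active at level $t$. Its \emph{score} $s_i$ is the highest level at which it is active. The score is $-\infty$ if the agent shares a location with a predecessor, and is finite otherwise.

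Rank the agents by decreasing score, breaking ties in favor of smaller indices. The \emph{winners} are the first $m$ agents of finite score, or all of them if there are fewer. Let $\mu(S)$ be the score of the agent of rank $m+1$, or $-\infty$ if there is none. Thus $N_t(S)\ge m+1$ exactly when $t\le\mu(S)$.

For $i\notin S$, using the scores in $S$, define
\[
Q_i^t(S)=|\{j\in S: j<i,\ s_j\ge t\}|+|\{j\in S: j>i,\ s_j\ge t+1\}|.
\]
The \emph{threshold} of $i$ is $\tau_i(S)=\inf\{t:Q_i^t(S)\le m-1\}\in\mathbb Z\cup\{-\infty\}$.

\begin{lemma}\label{lem:auction}
Let $i\notin S$, $X=S+i$, and $\tau=\tau_i(S)$.
\begin{enumerate}
\item[(a)] Agent $i$ wins in $X$ exactly when $s_i$ is finite and $s_i\ge\tau$.
\item[(b)] Every agent $j<i$ that wins in $X$ wins in $S$. For $j<i$ outside $S$, we have $\tau_j(X)\ge\tau_j(S)$.
\item[(c)] If $i$ loses in $X$, then $X$ and $S$ have the same winners, and $\tau_j(X)=\tau_j(S)$ for all $j\notin X$.
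\item[(d)] If $\tau$ is finite, every agent $j<i$ with $s_j\ge\tau$ wins in both $S$ and $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding $i$ does not affect earlier agents. It also has no effect at levels above $s_i$, where $i$ is inactive. If $s_i$ is finite, exactly $Q_i^{s_i}(S)$ agents therefore outrank $i$, proving (a).

These agents have the same scores in $S$ and still outrank all others there. If $i$ loses, they include all the winners. The threshold $\tau_j$ is determined by the indices and scores of the winners, so (c) follows. If $s_i=-\infty$, no score changes and (c) is immediate.

For $j<i$, Lemma~\ref{lem:active}(c) shows that adding $i$ cannot decrease the number of active agents with index above $j$ at any level. This proves (b).

For (d), the count $Q_i^\tau(S)\le m-1$ includes $j$ and everyone who outranks $j$ in $S$. Adding $i$ raises the number of agents with index at least $i$ that are active at level $\tau+1$ by at most one. Thus at most $m-1$ agents outrank $j$ in $X$.
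\end{proof}

\subsection{Placing the Stations}

Fix $i\notin S$ with finite threshold $\tau=\tau_i(S)$, and put $\rho=\rho_i^\tau$. We use three sets, none of which depends on the report of $i$:
\begin{itemize}
\item $A$ contains the locations of the predecessors of $i$ that are active at level $\tau$.
\item $Z$ is the union of the closed balls of radius $r_{a,i}^\tau$ around these predecessors $a$. It is exactly the set of reports with which $i$ loses.
\item $H$ contains the facilities and the locations of the agents $j<i$ that win in $S$.
\end{itemize}
Lemma~\ref{lem:auction}(d) gives $A\subseteq H$. Define
\[
u(y)=\max\Bigl\{0,\ \max_{z\in Z}\bigl(d(z,H)-d(z,y)\bigr)\Bigr\}.
\]
This function is $1$-Lipschitz and at most $d(\cdot,H)$, with equality on $Z$. Moreover,
\begin{equation}\label{eq:u}
u(y)\le13\rho,\qquad\text{and}\qquad u(y)>0\ \Longrightarrow\ d(y,A)<26\rho.
\end{equation}
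For $y\notin Z$, the inner maximum is attained on the boundary of $Z$, since moving $z$ along a shortest path to $y$ cannot decrease the expression.

Now let $x_i\notin Z$. Call a boundary point $z$ of $Z$ \emph{binding} if $e_z=d(z,H)-d(z,x_i)>0$. Such a point has $d(z,x_a)=r$ for some active predecessor $a$, where $r=r_{a,i}^\tau$. In particular, $d(z,x_i)<d(z,H)\le r$.

\begin{lemma}\label{lem:edge}
A binding point $z$ and the report $x_i$ lie in the interior of the same edge. Every shortest path from $z$ to $x_a$ starts in the direction away from $x_i$. In the direction of $x_i$, the edge extends farther than $r$ from $z$.
\end{lemma}

\begin{proof}
A vertex on a shortest path from $z$ to $x_i$ would be within $2r$ of $x_a$, and hence within $r/2$ by Lemma~\ref{lem:active}(a). Since $d(x_i,x_a)>r$, the path would be longer than $r$, a contradiction. A shortest path from $z$ to $x_a$ that starts toward $x_i$ would pass through $x_i$, again contradicting $d(x_i,x_a)>r$.

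Suppose the edge ends beyond $x_i$ at a vertex $v$ with $d(z,v)\le r$. Then $d(x_a,v)\le r/2$. The point $x_a$ cannot lie on the edge, since $z$ would be between $x_a$ and $v$. A shortest path from $z$ to $x_a$ therefore passes through the other end $v'$, and $d(x_a,v')\le r/2$. The edge then has length $d(v,v')\le r$, so all its points are within $r$ of $x_a$. This contradicts $x_i\notin Z$.
\end{proof}

\begin{mechanism}[\textsc{PriorityRamp}]\label{mec:general}
Given the reports of a set $X$ of agents, build one station for each winner $i$, using $S=X-i$. If $\tau_i(S)=-\infty$ or no point is binding, build $(x_i,0)$. Otherwise, use coordinates on the edge of $x_i$ with $x_i$ at $0$. Let $e^-$ and $e^+$ be the largest values of $e_z$ over binding points to the left and to the right of $x_i$, respectively, or $0$ if there is none. Place the station at the midpoint of
\[
I=[-e^+,\,e^-],
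\]
with toll equal to half the length of $I$.
\end{mechanism}

By Lemma~\ref{lem:edge}, the interval $I$ lies within the edge. Write $g_i^X(y)=d(y,b)+h$ for the cost of using this station $(b,h)$. Enlarging $I$ moves $b$ by at most the increase in $h$, so it cannot decrease $g_i^X$ anywhere. In particular,
\begin{equation}\label{eq:dominate}
g_i^X(y)\ge d(y,x_i)\qquad\text{for all }y,
\end{equation}
with equality if the toll is zero.

\begin{lemma}\label{lem:station}
Let $i$ win in $X=S+i$ with finite threshold $\tau$.
\begin{enumerate}
\item[(a)] $g_i^X\ge u$ everywhere, with equality at $x_i$.
\item[(b)] If the toll is positive, then $d(x_i,A)<26\rho$, $s_i=\tau$, and $\tau\le\mu(X)+1$.
\item[(c)] If $26\rho<d(y,x_i)<d(y,A)$, then $g_i^X(y)=d(y,x_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If no point is binding, then $u(x_i)=0$ and all claims are immediate. Otherwise, $b=(e^--e^+)/2$ and $h=(e^-+e^+)/2$ in edge coordinates.

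(a) We have $g_i^X(x_i)=\max\{e^-,e^+\}=u(x_i)$. Since $u$ is $1$-Lipschitz, it remains to show $u(b)\le h$. If $b\notin Z$, it suffices to bound $d(z,H)-d(z,b)$ for boundary points $z$. This quantity is at most $|b|\le h$ if $z$ is not binding. It is at most $e^--b=h$ for a binding point on the left, and at most $e^++b=h$ for one on the right. If $b\in Z$, assume by symmetry that $b>0$. Some boundary point $z\in(0,b]$ exists, and it satisfies $d(z,H)\le z+e^+$. Hence $u(b)=d(b,H)\le b+e^+=h$.

(b) The first claim follows from \eqref{eq:u}. By Lemma~\ref{lem:active}(b), agent $i$ is then inactive at level $\tau+1$, so $s_i=\tau$. Consider the at least $m$ agents counted by $Q_i^{\tau-1}(S)$. Those before $i$ remain active at level $\tau-1$ in $X$. A counted agent $\ell>i$ is active at level $\tau$ in $S$, so it is farther than $0.99\rho_\ell^\tau$ from its predecessors in $S$. Its distance from $x_i$ thus exceeds $0.99\rho_\ell^\tau-26\rho>13\rho_\ell^{\tau-1}$. It too is active at level $\tau-1$ in $X$. Including $i$, we get $N_{\tau-1}(X)\ge m+1$.

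(c) By symmetry, suppose a shortest path from $x_i$ to $y$ starts to the right. If a binding point $z$ lies to the right, the path passes through $z$ and continues for more than $13\rho\ge r$. By Lemma~\ref{lem:edge}, it follows a shortest path from $z$ to $x_a$ until reaching $x_a$ or a vertex. Call the first such point $v$. Lemma~\ref{lem:active}(a) gives $d(v,x_a)\le r/2\le d(v,z)$, so
\[
d(y,x_a)\le d(y,v)+d(v,z)=d(y,z)<d(y,x_i),
\]
a contradiction. Hence $e^+=0$. The station then lies on the path, at distance $h$ from $x_i$, which proves (c).
\end{proof}

If $\mu(X)=-\infty$, part (b) shows that all tolls vanish. Every agent then shares a location with a winner or a facility and has cost zero.

For any set $X$ and index $i$, let $c_{<i}^X$ be the cost function of the facilities and the stations of winners $j<i$. The next lemma says that these stations' tolls do not affect distant points.

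\begin{lemma}\label{lem:far}
Let $W$ contain the facilities and the locations of the winners $j<i$ in $X$. For an integer $t\ge\mu(X)$, put $\eta=\rho_i^{t-1}$. Then
\[
d(y,W)\le c_{<i}^X(y)\le d(y,W)+13\eta,
\]
and the first inequality is an equality whenever $d(y,W)>26\eta$.
\end{lemma}

\begin{proof}
A winner $j<i$ with positive toll has threshold at most $t+1$, by Lemma~\ref{lem:station}(b). Its scale $\rho$ is therefore at most $\rho_j^{t+1}\le\eta$. The two inequalities follow from \eqref{eq:u}, \eqref{eq:dominate}, and Lemma~\ref{lem:station}(a).

Equality is immediate if a facility is a nearest point of $W$ to $y$. Otherwise, let $j$ be the nearest winner of smallest index. We may assume its toll is positive. By Lemma~\ref{lem:auction}(d), its set $A$ consists of facilities and earlier winners in $X$, all strictly farther from $y$. Lemma~\ref{lem:station}(c) now applies.
\end{proof}

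\subsection{Strategyproofness and Approximation}

\begin{lemma}
Mechanism~\ref{mec:general} is strategyproof.
\end{lemma}

\begin{proof}
Fix agent $i$, its true location $y$, and the set $S$ of other agents. Put $\tau=\tau_i(S)$. If $\tau=-\infty$, then $N_t(S)\le m-1$ for all $t$. Hence $\mu(S+i)=-\infty$, and truthful reporting costs zero.

Suppose $\tau$ is finite, and let $\rho,A,Z,H,u$ be defined for $i$ and $S$ as above. Put
\[
U=\begin{cases}c_{<i}^S(y),&y\in Z,\\ u(y),&y\notin Z.\end{cases}
\]
Since $N_{\tau+1}(S)\le Q_i^\tau(S)<m$, we have $\mu(S)\le\tau$. Lemma~\ref{lem:far} thus applies to $S$ with $W=H$ and $\eta\le0.01\rho$. In particular, $U\le c_{<i}^S(y)$ and $U\le14\rho$. We show that truthful reporting costs at most $U$, and that every report costs at least $U$.

\medskip\noindent\textbf{Truthful reporting.}
Let $X=S+i$ with $x_i=y$. If $y\notin Z$, agent $i$ wins, and its own station gives cost $u(y)$. If $y\in Z$, it loses, and $X$ and $S$ have the same winners. By \eqref{eq:dominate}, we have $c_{<i}^X\le c_{<i}^S$ unless some winner $j<i$ has a positive toll in $X$ and different stations in $X$ and $S$.

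Suppose such a $j$ exists. Then $i$ wins in $X-j$. Otherwise, Lemma~\ref{lem:auction}(c) would give $j$ the same threshold and the same three sets in both cases. By Lemma~\ref{lem:station}(b), $\mu=\mu(X)$ is finite. Since $N_\mu(X-j)\ge m$, agent $i$ is active at level $\mu$ in $X-j$.

Put $\eta'=\rho_i^{\mu-1}$. By Lemma~\ref{lem:active}(b), $y$ is farther than $99\eta'$ from every predecessor other than $j$. By Lemma~\ref{lem:station}(b), $x_j$ is within $26\eta'$ of one of these predecessors. Hence $d(y,H)>26\eta'$, and Lemma~\ref{lem:far} gives
\[
c_{<i}^X(y)=d(y,H)\le c_{<i}^S(y)=U.
\]

\medskip\noindent\textbf{Arbitrary reporting.}
Let $X=S+i$ with any report $x_i$. The direct route costs $\delta(y)\ge c_{<i}^S(y)\ge U$. Consider the station of a winner $j$ in $X$.

\emph{Case 1: $j<i$.} By Lemma~\ref{lem:auction}(b), $j$ wins in $S$. We claim that $g_j^X\ge g_j^S$. This follows from \eqref{eq:dominate} if its toll in $S$ is zero. Otherwise, Lemmas~\ref{lem:auction} and~\ref{lem:station}(b) give
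\[
s_j=\tau_j(S-j)\le\tau_j(X-j)\le s_j.
\]
The threshold of $j$, and hence its set $Z$, is unchanged. Its set $H$ can only shrink, by Lemma~\ref{lem:auction}(b). Its interval $I$ can therefore only grow, proving the claim. Thus $g_j^X(y)\ge c_{<i}^S(y)\ge U$.

\emph{Case 2: $j=i$.} Lemma~\ref{lem:station}(a) suffices if $U=u(y)$. Otherwise, $y\in Z$ and $c_{<i}^S(y)>d(y,H)$. Lemma~\ref{lem:far} gives $d(y,H)\le0.26\rho$ and $U\le0.39\rho$. Since $i$ wins, $d(x_i,H)>0.99\rho$. Hence $g_i^X(y)\ge d(y,x_i)>0.73\rho>U$.

\emph{Case 3: $j>i$.} We have $N_{\tau-1}(X)\ge N_{\tau-1}(S)\ge Q_i^{\tau-1}(S)\ge m$, so $j$ is active at level $\tau-1$. Thus $d(x_j,A)>0.99\rho_j^{\tau-1}\ge99\rho$. If $U>0$, then $d(y,A)<26\rho$, by \eqref{eq:u} or because $y\in Z$. It follows that $g_j^X(y)>73\rho>U$.
\end{proof}

\begin{theorem}\label{thm:general}
Consider any network with $\sigma$ vertices and edges in total, any finite nonempty facility set, and any $m,n\ge1$. Mechanism~\ref{mec:general} is deterministic and strategyproof, and its maximum-cost ratio for $m$ zero-cost pathways is at most $100^{2n+\sigma^2}$.
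\end{theorem}

\begin{proof}
It remains to bound the ratio. Let $\mu=\mu(X)$ for the set $X$ of all agents. If $\mu=-\infty$, all costs vanish. Otherwise, at least $m+1$ agents are active at level $\mu$. They are farther than $\rho_1^\mu$ from each other and from $F$. In any outcome, one of them takes the direct route or two share a station. Hence $OPT\ge\rho_1^\mu/2$.

Every agent active at level $\mu+1$ wins. Every agent is thus within $13\rho_n^{\mu+1}$ of a winner or a facility. By \eqref{eq:u} and Lemma~\ref{lem:station}, each winner has cost at most $13\rho_n^{\mu+1}$. The ratio is at most $52\rho_n^{\mu+1}/\rho_1^\mu$, and \eqref{eq:scales} completes the proof.
\end{proof}

\begin{corollary}\label{cor:toll}
On every such network, $m$-facility location with tolls admits a deterministic strategyproof mechanism with maximum-cost ratio at most $2\cdot100^{2n+\sigma^2}$.
\end{corollary}

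\begin{proof}
Build the station $(x_1,0)$. If $m\ge2$, run Mechanism~\ref{mec:general} on the other agents with $F=\{x_1\}$ and $m-1$ stations. Agent $1$ has cost zero, and no other agent can affect $F$. Moving the optimal station that serves agent $1$ to $x_1$ at most doubles the optimum.
\end{proof}

\section{A Sharper Guarantee for Trees}

Let $G$ be a tree, and allow $F=\emptyset$. We now remove the dependence on $n$, on $\sigma$, and on the order of the agents. In this section, $X$ is the set of reported locations. We define a target cost $U_X(y)$ that can only increase when reports are added and is unaffected by a report at $y$. These properties give strategyproofness. The main step is to realize the targets with only $m$ stations.

\subsection{Target Costs}

A \emph{list} is a nonincreasing sequence $a_1,\ldots,a_m$ in $[0,\infty]$, with the convention $a_0=\infty$. To \emph{merge} lists is to keep their $m$ largest entries. A \emph{signal} is a pair of lists $a\le c$, called its \emph{values} and \emph{ceilings}. After traveling a distance $t$, it has the same ceilings and the values
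\[
a(t)_j=\min\{a_j+t,\,c_j\}.
\]
Informally, the $j$th value is the demand for a $j$th station by the reports behind the signal.

A \emph{branch} at $y$ is a component of $G\setminus\{y\}$. The \emph{inputs} at $y$ are defined recursively.
\begin{itemize}
\item If $y\in X$, it has its \emph{own input}, with all values $0$ and all ceilings $\infty$.
\item Each branch that meets $X$ supplies one input. Let $z$ be the point closest to $y$ in the convex hull of the reports in that branch. Take all inputs at $z$ except any from the branch containing $y$. Merge their values into $a$ and, separately, their ceilings into $\bar c$. Put
\begin{equation}\label{eq:ceiling}
c_j=a_j+\min\{a_{j-1},\ \bar c_j,\ \delta(z)\}.
\end{equation}
The point $z$ sends the signal $(a,c)$, which reaches $y$ after traveling $d(z,y)$.
\end{itemize}
The recursion terminates because $z$ is a report or splits the reports among several branches. Let $U_X(y)$ be the $m$th largest value among all inputs at $y$, with $U_\emptyset=0$. Since $\bar c_j\ge a_j$, we have
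\begin{equation}\label{eq:room}
c_j\ge a_j+\min\{a_j,\delta(z)\}.
\end{equation}
The \emph{skeleton} is the convex hull of $X$, viewed as a finite tree whose nodes are the reports and the branching points of the hull.

\begin{lemma}\label{lem:target}
The function $U_X$ is $1$-Lipschitz. Moreover, $U_{X\cup\{y\}}(y)=U_X(y)$, and $U_Y\le U_X$ whenever $Y\subseteq X$.
\end{lemma}

\begin{proof}
Consider a skeleton edge of length $g$ whose ends send values $\alpha$ and $\beta$ to each other. Along this edge, including its ends, $U_X$ is the $m$th largest entry of $\alpha(t)$ and $\beta(g-t)$. Outside the skeleton, it is the $m$th value of the signal traveling from the nearest skeleton point. These expressions are $1$-Lipschitz and agree where they meet. A report at $y$ adds only zero values at $y$, proving the second claim.

For the last claim, fix $y$ and add one report. All operations are monotone, so an extra input at $y$ or at an existing sender cannot decrease the target. The only other possibility is a new sender $w$ on the way of an existing signal $(a,c)$, at distance $t$ from its sender $z$. The new signal $(a',c')$ has $a'\ge a(t)$, so it suffices to prove $c'\ge c$. This is clear in coordinate $j$ if $a(t)_j=c_j$. Otherwise, $a_j'\ge a_j+t$, and
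\[
a_j'+a_{j-1}'\ge a_j+a_{j-1}\ge c_j,\qquad
a_j'+\bar c_j'\ge c_j,\qquad
a_j'+\delta(w)\ge a_j+\delta(z)\ge c_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:realize}
There is a set $B$ of at most $m$ points such that every $x\in X$ with $U_X(x)<\delta(x)$ satisfies $U_X(x)=d(x,b)+U_X(b)$ for some $b\in B$.
\end{lemma}

\begin{proof}
Replace the values of the own inputs by $\epsilon>0$, and replace $\delta$ by $\delta+\epsilon$. The targets remain $1$-Lipschitz and converge uniformly on the compact skeleton as $\epsilon\to0$. It therefore suffices to prove the perturbed statement and take a convergent subsequence. Write $U$ and $\delta$ for the perturbed functions. All values are now positive, and by \eqref{eq:room} they strictly increase across each edge.

\medskip\noindent\textbf{Distributing $m$ tokens.}
At each skeleton node $z$, select $m$ largest input values, taking an initial segment from each input. Let $n(z,w)$ be the number selected from neighbor $w$, and $n(z,z)$ the number from the own input. Let $z$ \emph{point} to the source of a smallest selected value, which may be $z$ itself.

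For an edge $zw$ of length $g$, denote the signal from $z$ to $w$ by $(\alpha,\gamma)$ and the values sent from $w$ to $z$ by $\beta$. Put
\[
r=n(z,w),\qquad s=m+1-r,\qquad \nu(zw)=n(z,w)+n(w,z)-m.
\]
If $\nu(zw)<0$, the selections at the two ends give
\[
\alpha_{m-r}\ge\beta(g)_{r+1}>\beta_{r+1}\ge\alpha(g)_{m-r}>\alpha_{m-r},
\]
which is impossible. Place $\nu(zw)$ tokens on each edge and $n(z,z)$ tokens on each node. A tree has one more node than edges, so there are exactly $m$ tokens.

\medskip\noindent\textbf{Following the pointers.}
Start at a report $x$ with $U(x)<\delta(x)$, and follow pointers across edges without tokens. We claim that every visited node $z$ satisfies $U(z)=U(x)-d(x,z)$, and hence $U(z)<\delta(z)$. We also claim that, if $z$ points to a neighbor $w$, then
\begin{equation}\label{eq:invariant}
\gamma_s\ge\alpha_s+U(z).
\end{equation}
The inputs at $z$ other than that from $w$ contain $s-1$ selected values. Thus $\alpha_{s-1}\ge U(z)\ge\alpha_s$. By \eqref{eq:ceiling}, inequality \eqref{eq:invariant} follows once these inputs have $s$ ceilings of at least $U(z)$. At $z=x$, the own input provides them.

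Suppose the claims hold at $z$, which points to $w$, and $\nu(zw)=0$. Then $U(z)=\beta(g)_r>\beta_r$. The selected values at $w$ are $\beta_1,\ldots,\beta_r$ and $\alpha(g)_1,\ldots,\alpha(g)_{s-1}$. The latter are at least $U(z)$. Hence $U(w)=\beta_r$, and $w$ does not point back to $z$.

The value $\alpha(g)_s$ is not selected at $w$, so it is at most $\beta_r<U(z)\le\gamma_s$. It has not reached its ceiling, and therefore $g\le\beta_r$. By \eqref{eq:room},
\[
U(z)\ge\beta_r+\min\{g,\delta(w)\}.
\]
Since $\beta_r+\delta(w)\ge g+\delta(w)\ge\delta(z)>U(z)$, the minimum is $g$. Thus $U(z)=U(w)+g$, proving the first claim at $w$. If $w$ points to a neighbor, the selected values from its other inputs have ceilings of at least $U(w)$. The unselected value $\alpha(g)_s$ supplies one more such ceiling, namely $\gamma_s$. This proves \eqref{eq:invariant} at $w$.

\medskip\noindent\textbf{Choosing $B$.}
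Each walk ends at a node that points to itself or along an edge with a token. Put each such terminal node in $B$, and charge it to a token on that node or edge. The only shortage occurs when two terminal nodes $z,w$ point to each other and $\nu(zw)=1$. We replace such a pair by one point.

Here $n(w,z)=s$, $U(z)=\beta(g)_r$, and $U(w)=\alpha(g)_s$. By symmetry, assume $U(w)\le U(z)$. Then \eqref{eq:invariant} gives $U(w)<\gamma_s$, so $U(w)=\alpha_s+g$. By \eqref{eq:invariant} at $w$, the ceiling of $\beta_r$ is at least $\beta_r+U(w)\ge\beta_r+g$. Hence $U(z)=\beta_r+g$.

Since $\alpha_s\le U(z)$ and $\beta_r\le U(w)$, the number $t=(\beta_r+g-\alpha_s)/2$ lies in $[0,g]$. Let $b$ be the point of the edge at distance $t$ from $z$. At most $(s-1)+(r-1)=m-1$ values at $b$ exceed $\alpha_s+t=\beta_r+g-t$. Therefore
\[
U(b)\le U(z)-t=U(w)-(g-t).
\]
As $U$ is $1$-Lipschitz, $U(x)=d(x,b)+U(b)$ for every report $x$ whose walk ends at $z$ or $w$.
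\end{proof}

\subsection{Strategyproofness and Approximation}

\begin{mechanism}[\textsc{CappedSignal}]\label{mec:tree}
Given the set $X$ of reported locations, choose $B$ as in Lemma~\ref{lem:realize} by a fixed rule depending only on $X$. Build the stations $(b,U_X(b))$ for $b\in B$.
\end{mechanism}

\begin{theorem}\label{thm:tree}
On every tree, Mechanism~\ref{mec:tree} is deterministic, anonymous, and strategyproof, and its maximum-cost ratio is at most $2^{m+|F|+1}-2$. This holds for $m$ zero-cost pathways if $F\ne\emptyset$, and for $m$-facility location with tolls if $F=\emptyset$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:target} and~\ref{lem:realize}, the cost at any point $y$ is at least $\min\{\delta(y),U_X(y)\}$, with equality on $X$. Consider an agent at $y$, and let $Y$ be the set of other reports. Its truthful cost is $\min\{\delta(y),U_Y(y)\}$. Any report produces a set $X\supseteq Y$, so $U_X(y)\ge U_Y(y)$. This proves strategyproofness.

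For the ratio, put $R=OPT$ and $\phi(N)=4(2^N-1)$. For $1\le p\le N$,
\begin{equation}\label{eq:phi}
\phi(N-p)+2p\le\phi(N-1)+2=\tfrac12\phi(N).
\end{equation}
The reports are covered by closed balls of radius $R$ around the facilities and the at most $m$ optimal stations. Call the latter balls \emph{new}. A component of the union that consists of $p$ balls is a subtree of diameter at most $2pR$.

Fix $y\in X$. We may assume $\delta(y)>R$, so $y$ lies in a new ball. Root the skeleton at $y$. Partition its nodes into connected \emph{blocks}: nodes in the same component form a block, and each remaining node is a block by itself. For a block, let $N$ and $q$ count all balls and new balls, respectively, in the components of that block and of the blocks below it. Every leaf is a report, so $N\ge1$.

We prove by induction that the top node of a non-root block sends at most $q$ ceilings exceeding $\phi(N)R$.

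\emph{Case 1: the block is a node outside all balls.} It is not a report, so it has at least two children. Each child block counts at most $N-1$ balls. Hence at most $q$ incoming ceilings exceed $\phi(N-1)R$. The claim follows from $c_j\le2\bar c_j$.

\emph{Case 2: the block lies in a component of $p$ balls, $p'$ of them new.} At most $q-p'$ values entering from child blocks exceed $\phi(N-p)R$, and own inputs have value zero. Within the block, each value grows by at most $2pR$. By \eqref{eq:phi}, the merged values at the top node satisfy
\begin{equation}\label{eq:block}
a_j\le\tfrac12\phi(N)R\qquad\text{for }j>q-p'.
\end{equation}
If $p'\ge1$, then $c_j\le a_j+a_{j-1}\le\phi(N)R$ for $j>q$. If $p'=0$, the top node is within $R$ of a facility, so $c_j\le a_j+R\le\phi(N)R$ for $j>q$. This completes the induction.

The derivation of \eqref{eq:block} also applies to the root block. There $p'\ge1$, $q\le m$, and $N\le m+|F|$. Thus $U_X(y)\le\frac12\phi(m+|F|)R=(2^{m+|F|+1}-2)\,OPT$.
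\end{proof}

\section{A Lower Bound for Mechanisms Without Waste}

A mechanism is \emph{Pareto efficient} if, on every profile, no other outcome lowers some agent's cost without raising another's. Let $S_3$ be the star formed by three rays with a common origin. We use the following result of Fotakis and Tzamos~\cite[Theorem 8.1]{FT}: every deterministic SP mechanism that locates two toll-free facilities for three agents on $S_3$ has an unbounded social-cost ratio.

\begin{theorem}\label{thm:lower}
Let $G=S_3$, with one facility at distance $1$ from the origin, and let $m=2$ and $n=3$. No Pareto-efficient deterministic strategyproof mechanism has a finite ratio for maximum cost or social cost.
\end{theorem}

\begin{proof}
Suppose such a mechanism has finite maximum-cost ratio $\alpha$, and represent its outcomes by stations. No agent uses a station with positive toll, since removing that toll would be a Pareto improvement. Deleting all such stations preserves truthful costs and cannot reduce the cost of a deviation. We may thus assume that all tolls are zero.

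Scale this mechanism by a positive integer $D$, so that the facility is at distance $D$ from the origin. Fix a profile $\mathbf x$, and let $R$ be its optimal maximum cost with two facilities and no prelocated one. For all large $D$, every agent is within $\alpha R$ of a station. List the stations as a pair, repeating one if necessary. Take their limits along a fixed free ultrafilter on the values of $D$, in the one-point compactification of $S_3$. At least one limit is finite. Let $f(\mathbf x)$ consist of the finite limits.

For every point $y$, its cost converges along the ultrafilter to $d(y,f(\mathbf x))$. The strategyproofness and approximation inequalities pass to the limit. Hence $f$ is a deterministic SP mechanism for two facilities on $S_3$ with social-cost ratio at most $3\alpha$, a contradiction.
\end{proof}

\section{Conclusion}

We showed that deterministic strategyproof mechanisms achieve finite ratios for any number of zero-cost pathways in any network with finitely many edges. On trees, the maximum-cost ratio can be made independent of the population and of the tree, using an anonymous mechanism. Both results rely on pathways that end short of a facility, and already on a star some waste is necessary.

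We do not have matching lower bounds. On networks with cycles, we do not know whether the maximum-cost ratio can be independent of $n$, or whether an anonymous mechanism can have a finite ratio. On trees, the dependence on $m$ might be polynomial. Finally, our social-cost guarantees grow at least linearly in $n$, and we leave open whether a deterministic mechanism for several pathways can avoid this.

\end{document}
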